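# On Adaptive Smooth Boosting with a Near-Optimal Number of Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct an adaptive, $O(1/\varepsilon)$-smooth algorithm for boosting by filtering which, up to logarithmic factors, uses only as many examples as it takes to feed the weak learner. Suppose that the weak learner reads $Q$ examples and that the advantages of its hypotheses turn out to have mean square $\bar\gamma^2$. Then the algorithm reaches error $\varepsilon$ in $O(\ln(1/\varepsilon)/\bar\gamma^2)$ iterations and draws $\tilde O(Q/(\varepsilon\bar\gamma^2))$ examples. It stores none of them and is given no bound on the advantages. We show that this number of examples is optimal up to logarithmic factors, for every $Q$.

This improves the smoothness, query and time bounds in the main theorem of Bshouty and Gavinsky (2002). It also removes a cost of order $1/\bar\gamma^4$ which later adaptive filtering algorithms still pay for measuring their weak hypotheses. As an application, we boost weak learners that succeed only with small probability, without first finding out which calls succeeded.

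## 1. Introduction

A boosting algorithm (Schapire, 1990) builds an accurate predictor out of hypotheses that are only slightly better than guessing. There is a target $f:X\to\{-1,1\}$, and an oracle $EX$ answers each *query* with an example $(x,f(x))$, where $x$ is drawn from an unknown distribution $D$. In its $i$'th *iteration* the booster runs a weak learner $WL$ on $Q$ examples from a distribution $D_i$ of its choice. It receives a hypothesis $h_i:X\to[-1,1]$ with *advantage*
$$\gamma_i=\tfrac12\,\mathbf E_{D_i}[fh_i].$$
After some number $T$ of iterations it should output, with probability $1-\delta$, a hypothesis with error at most $\varepsilon$ under $D$. We write $\bar\gamma^2=\frac1T\sum_{i\le T}\gamma_i^2$.

### 1.1 Smoothness and Adaptiveness

A booster is *$\kappa$-smooth* if $D_i\le\kappa D$ pointwise. It is *adaptive* if its cost is governed by $\bar\gamma^2$ rather than by a lower bound $\gamma_{\min}$ on the advantages. *AdaBoost* (Freund and Schapire, 1997) is adaptive but not smooth.

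Bshouty and Gavinsky (2002, Theorem 5) obtained both properties with their algorithm *QuickFilt*. Its number of iterations is $O(\ln(1/\varepsilon)/\bar\gamma^2)$, but its smoothness, queries and time depend polynomially on $1/\gamma_{\min}$. Gavinsky (2003) removed this dependence and reached smoothness $O(1/\varepsilon)$, with a number of iterations polynomial in $1/\varepsilon$. His two-level "tandem" construction restores the logarithmic number of iterations at smoothness $\tilde O(1/\varepsilon)$. Other adaptive smooth boosters are due to Hatano (2006) and to Bradley and Schapire (2007).

Bregman projections give smoothness $O(1/\varepsilon)$ together with a logarithmic number of iterations. See Barak, Hardt and Kale (2009) for a known advantage, and Naghibi and Pfister (2014) for an adaptive version on a stored sample.

### 1.2 The Cost of Filtering: Feeding versus Measuring

A booster that works *by filtering* stores no examples. It simulates $D_i$ by rejecting some answers of $EX$, which for an $O(1/\varepsilon)$-smooth booster costs about $1/\varepsilon$ queries per accepted example. Accepted examples serve two purposes: feeding $WL$, and measuring $\gamma_i$ in order to choose the weight of $h_i$.

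All the adaptive filtering algorithms above measure each advantage on fresh examples. If the advantages are about $\gamma$, this takes order $1/\gamma^2$ examples in each of order $1/\gamma^2$ iterations, however small $Q$ is. For feeding, Blanc, Hayderi, Koch and Tan (2024) proved that $\tilde\Omega(Q/\gamma^2)$ examples can be necessary at constant $\varepsilon$. This leaves the question whether an adaptive booster must also pay $1/\gamma^4$ for measuring.

### 1.3 Our Results

We show that it need not. The table compares our algorithm *BlockFilt* with *QuickFilt*, and with what known techniques give when combined carefully. All three perform $O(\ln(1/\varepsilon)/\bar\gamma^2)$ iterations.

| | Smoothness | Queries |
|---|---|---|
| *QuickFilt* | $O\left(\frac{\ln(1/\varepsilon)}{\varepsilon\gamma_{\min}^2}\right)$ | $\tilde O\left(\frac{Q}{\varepsilon\gamma_{\min}^2\bar\gamma^2}+\frac1{\varepsilon^3\gamma_{\min}^6\bar\gamma^2}\right)$ |
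| Measuring each advantage (Proposition 13) | $8/\varepsilon$ | $\tilde O\left(\frac{Q}{\varepsilon\bar\gamma^2}+\frac1{\varepsilon\bar\gamma^4}\right)$ |
| ***BlockFilt*** (Theorems 10 and 11) | $16/\varepsilon$ | $\tilde O\left(\frac{Q}{\varepsilon\bar\gamma^2}\right)$ |

The measuring term disappears from the running time as well. Theorem 12 shows that the last row is optimal up to logarithmic factors, jointly in $Q$, $\varepsilon$ and the advantage. In addition, *BlockFilt* presents only $\tilde O(Q)$ different distributions to $WL$, and its guarantee requires no promise about the sizes or signs of the $\gamma_i$.

The gain over the second row occurs when $Q\ll1/\bar\gamma^2$, where it is a factor of $1/(Q\bar\gamma^2)$ up to logarithms. There are two qualifications. First, $WL$ must learn about $D_i$ only through examples, as in the usual PAC definition. Second, the final hypothesis has size $O(T)$ but is a damped form of a weighted majority vote. Proposition 13 needs neither qualification.

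We call $WL$ many times on one distribution and fit the weights of the resulting *block* of hypotheses together, so that each example helps to measure all of them. The danger is that $WL$ repeats itself: every copy of a hypothesis adds to $\sum\gamma_i^2$ but brings nothing new. However, if a block brings little progress, the next distribution is so close to the previous one that $Q$ examples barely distinguish them. The next block then resembles the one just fitted, whose repeated part no longer has an advantage.

Several ingredients are borrowed:

- Comparing samples from nearby boosting distributions is used in parallel boosting (Lyu, Wu and Yang, 2024), at the price of many extra calls to $WL$.
- Claim 4 is a leave-one-out argument of the kind used for regularized learning (Zhang, 2003).
- Claim 7 is the recursive regularization method of Allen-Zhu (2018).
- Our outer loop uses the capped weights of Domingo and Watanabe (2000), rescaled in the spirit of Barak, Hardt and Kale (2009).

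## 2. Definitions and Notation

The domain $X$ is finite and $\varepsilon,\delta\in(0,1/2]$. The weak learner is any randomized algorithm that reads at most $Q\ge1$ examples and returns a function $X\to[-1,1]$ in time $T[WL]$. Each call starts afresh. The learner may use membership queries, or even know $f$ and $D$, but the examples are its only information about $D_i$.

We charge unit time for a query, a real arithmetic operation, or one evaluation of a weak hypothesis. The notation $\tilde O$ hides powers of $\ln(T/(\varepsilon\delta))$. We write $z_+=\max\{z,0\}$, and $|\cdot|$ is the Euclidean norm. For a hypothesis $h$ (or $h_s$) we write $u=fh$ (or $u_s=fh_s$).

We use two standard concentration facts.

**Fact 1** *Let $\xi_1,\xi_2,\ldots\in[0,b]$ be an adapted sequence, and let $e_i$ be the mean of $\xi_i$ given the past. Each of the following holds for all $k$ simultaneously with probability at least $1-\eta$:*
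$$\sum_{i\le k}\xi_i\le2\sum_{i\le k}e_i+b\ln\tfrac1\eta,\qquad\sum_{i\le k}e_i\le2\sum_{i\le k}\xi_i+2b\ln\tfrac1\eta .$$

**Proof of Fact 1** By convexity, the conditional means of $\exp(\xi_i/b)$ and $\exp(-\xi_i/b)$ are at most $\exp(2e_i/b)$ and $\exp(-e_i/(2b))$. Apply the maximal inequality for nonnegative supermartingales. ■ *Fact 1*

**Fact 2** *Let $y,y_1,\dots,y_n$ be i.i.d. vectors in the unit ball of a Euclidean space, and let $\lambda\ge18$. With probability at least $1-8ne^{-\lambda/18}$, every vector $v$ satisfies*
$$n\,\mathbf E_y(v\cdot y)^2\le2\sum_s(v\cdot y_s)^2+\lambda|v|^2 .$$

**Proof of Fact 2** We use Theorem 7.7.1 of Tropp (2015). Let $Z_s$ be independent centered symmetric matrices of norm at most $b$, with $\sum\mathbf EZ_s^2\preceq H$. The theorem states that for $r\ge\sqrt{\|H\|}+b/3$,
$$\Pr\Big[\lambda_{\max}\big(\textstyle\sum Z_s\big)\ge r\Big]\le4\,\frac{\operatorname{tr}H}{\|H\|}\exp\left(\frac{-r^2/2}{\|H\|+br/3}\right).$$
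Put $\Sigma=\mathbf Eyy^\top$, $A=n\Sigma+\lambda I$ and $Z_s=A^{-1/2}(\Sigma-y_sy_s^\top)A^{-1/2}$. We may take $b=1/\lambda$ and $H=(A^{-1/2}n\Sigma A^{-1/2}+E)/\lambda$, where $E$ is any orthogonal projection of rank one. Then $1/\lambda\le\|H\|\le2/\lambda$ and $\operatorname{tr}H\le2n/\lambda$. Taking $r=1/2$ gives $n\Sigma-\sum y_sy_s^\top\preceq A/2$ with the stated probability. ■ *Fact 2*

## 3. Fitting Weak Hypotheses in Blocks

In this section we fix a distribution $P$ and work with exact expectations. Write $\langle a,b\rangle=\mathbf E_P[ab]$ and $\|a\|^2=\langle a,a\rangle$. For an integer $L\ge100$ put
$$\theta=\frac1{QL^3},\qquad\zeta=\frac{\sqrt\theta}L. \tag{1}$$

A *state* consists of a vote $V:X\to\mathbb R$ and a damping factor $m:X\to(0,1]$. It determines
$$W=e^{-fV},\qquad w=Wm .$$
We want to decrease $\mathbf E_PW$, while the distribution given to $WL$ is $P_w\propto wP$. Let $\nu_w$ be the law of $u=fh$ when $WL$ is run on $P_w$. Initially $V=0$ and $m=1$.

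Given hypotheses $S=(h_1,\dots,h_n)$ and $\alpha\in\mathbb R^n$, let $g=\sum\alpha_sh_s$ and $z=fg$. The state is updated by
$$V\leftarrow V+\operatorname{sign}(g)\ln(1+m|g|),\qquad m\leftarrow\frac m{1+m|g|}. \tag{2}$$
This update does not involve $f$. Define $\ell(a)=1-a$ for $a\le0$ and $\ell(a)=1/(1+a)$ for $a\ge0$. Then (2) replaces $W$ by $W\ell(mz)$, and it replaces $w$ by
$$w_\alpha=\frac w{(1+mz_+)^2}=-\frac{\partial}{\partial z}\,W\ell(mz). \tag{3}$$
The purpose of the damping is that, by (3), *the weights $w$ never increase*. In particular $0<w\le1$ always.

We choose $\alpha$ to approximately maximize
$$J(\alpha)=\mathbf E_P\big[W-W\ell(mz)\big]-\tfrac12|\alpha|^2,\qquad\text{where}\quad\frac{\partial J}{\partial\alpha_s}=\langle w_\alpha,u_s\rangle-\alpha_s .$$
Let $\alpha^*$ be the maximizer and $w^*=w_{\alpha^*}$. We call $G(S)=J(\alpha^*)\ge0$ the *gain* of $S$. We call $\alpha$ a *fit* if $|\nabla J(\alpha)|\le\zeta$.

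**Claim 3** *The following hold for every state and every $S$.*

1. *$\alpha_s^*=\langle w^*,u_s\rangle$ and $G(S)\ge\frac12|\alpha^*|^2+\frac14\mathbf E_P[(w-w^*)^2/w]$.*
2. *A fit satisfies $|\alpha-\alpha^*|\le\zeta$ and $J(\alpha)\ge G(S)-\zeta^2/2$, and also*
$$\mathbf E_P[(w_\alpha-w^*)^2/w]\le2\zeta^2,\qquad\sum_s\langle w_\alpha-w^*,u_s\rangle^2\le4\zeta^2 .$$
3. *Appending a hypothesis $h$ to $S$ (which may be empty) gives $G(S+h)\ge G(S)+\langle w^*,u\rangle^2/6$.*
4. *$\sum_s\big(G(S)-G(S-h_s)\big)\le3G(S)$.*

**Proof of Claim 3** For fixed $x$, the function $k(z)=W\ell(mz)$ is convex and its derivative is $2w$-Lipschitz. Hence
$$k(z)-k(z^*)-k'(z^*)(z-z^*)\ge\frac{(k'(z)-k'(z^*))^2}{4w}.$$
Taking expectations and using $\nabla J(\alpha^*)=0$, we get for every $\alpha$
$$G(S)-J(\alpha)\ge\tfrac12|\alpha-\alpha^*|^2+\tfrac14\mathbf E_P[(w_\alpha-w^*)^2/w]. \tag{4}$$
Setting $\alpha=0$ gives part 1.

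The first two bounds of part 2 hold because $J$ is 1-strongly concave, and the third then follows from (4). For the fourth, the vector with entries $\langle w_\alpha-w^*,u_s\rangle$ equals $\nabla J(\alpha)+\alpha-\alpha^*$.

Along a single coordinate the derivative of $J$ is 3-Lipschitz. Starting from $\alpha^*$ and giving $h$ the coefficient $\langle w^*,u\rangle/3$ proves part 3. For the same reason, replacing $\alpha_s^*$ by zero loses at most $\frac32(\alpha_s^*)^2$. Summing over $s$ and using part 1 gives part 4. ■ *Claim 3*

The next claim bounds the advantage that a fresh hypothesis retains after a block has been fitted. Define
$$Y(S)=\min\{G(S),3\theta\},\qquad U(S)=\mathbf 1[G(S)\le2\theta]\cdot n\,\mathbf E_{u\sim\nu_w}\min\{\langle w^*,u\rangle^2,\theta\}.$$

**Claim 4** *If $S$ results from $n\ge4$ independent calls to $WL$ on $P_w$, then $\mathbf E\,U(S)\le36\,\mathbf E\,Y(S)$.*

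**Proof of Claim 4** Part 4 of Claim 3 remains true with $Y$ in place of $G$. This is immediate if $G(S)\le3\theta$. Otherwise it follows from
$$Y(S)-Y(S-h_s)\le\frac{3\theta}{G(S)}\big(G(S)-G(S-h_s)\big).$$
Let $y_n$ be the mean of $Y$ on $n$ independent hypotheses. Applying this bound to $n+1$ hypotheses, symmetry gives $(n+1)(y_{n+1}-y_n)\le3y_{n+1}$. Thus $(n-2)(y_{n+1}-y_n)\le3y_n$, and so $n(y_{n+1}-y_n)\le6y_n$.

By part 3 of Claim 3, $Y(S+h)-Y(S)$ is nonnegative, and it is at least $\frac16\min\{\langle w^*,u\rangle^2,\theta\}$ when $G(S)\le2\theta$. Therefore $\mathbf EU\le6n(y_{n+1}-y_n)\le36y_n$. ■ *Claim 4*

Claim 4 concerns hypotheses trained on the old distribution. To pass to the new one we use the bound $Q$.

**Claim 5** *Suppose that $\mathbf E_Pw\ge1/2$, $G(S)\le2\theta$ and $\alpha$ is a fit. Then*
$$\mathbf E_P[(w-w_\alpha)^2/w]\le9\theta, \tag{5}$$
*and every function $A(u)\in[0,1]$ satisfies $\mathbf E_{\nu_{w_\alpha}}A\le e\,\mathbf E_{\nu_w}A+e^{2-L}$.*

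**Proof of Claim 5** By Claim 3 and the triangle inequality, the left side of (5) is at most $(\sqrt{8\theta}+\sqrt2\,\zeta)^2\le9\theta$.

From now on take expectations under $P_w$. The ratio $\rho=w_\alpha/w\le1$ satisfies
$$\mathbf E(1-\rho)^2\le\sigma^2:=18\theta\le\frac1{4QL^2}.$$
So the density $R=\rho/\mathbf E\rho$ of $P_{w_\alpha}$ has mean 1, variance at most $4\sigma^2$, and maximum at most $1+2\sigma$. Since $L(R-1)\le1$,
$$\mathbf ER^L\le\mathbf Ee^{L(R-1)}\le1+L^2\,\mathbf E(R-1)^2\le1+1/Q .$$
The likelihood ratio $\Lambda$ of $Q$ examples therefore has $\mathbf E\Lambda^L\le e$. Finally, take expectations in the pointwise inequality $\Lambda A\le eA+e^{1-L}\Lambda^L$. ■ *Claim 5*

We can now control the next block, which will be twice as long.

**Proposition 6** *Let $\mathbf E_Pw\ge1/2$, and let $S$ result from $n\le2^L$ independent calls on $P_w$. With probability at least $1-4^{-L}$, both of the following hold. First, $U(S)\le2000L\theta$. Second, if $G(S)\le2\theta$, then every fit $\alpha$ satisfies*
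$$2n\,\mathbf E_{u\sim\nu_{w_\alpha}}\min\{\langle w_\alpha,u\rangle^2,\theta\}\le11\,U(S)+2000\,\theta/L. \tag{6}$$

**Proof of Proposition 6** Let $r(u)$ be $\langle w,u\rangle$ clipped to $[-4\sqrt\theta,4\sqrt\theta]$. Apply Fact 2 with $\lambda=40L$ to the vectors $\frac1{\sqrt2}\big(u,\,r(u)/(4\sqrt\theta)\big)$ in $L^2(P)\oplus\mathbb R$. With probability at least $1-4^{-L}$, all functions $\Delta$ and reals $c$ satisfy
$$n\,\mathbf E_{\nu_w}\big(\langle\Delta,u\rangle+c\,r(u)\big)^2\le2\sum_s\big(\langle\Delta,u_s\rangle+c\,r(u_s)\big)^2+80L\big(\|\Delta\|^2+16\theta c^2\big). \tag{7}$$
We may assume $G(S)\le2\theta$, since otherwise there is nothing to prove.

Take $c=1$ and $\Delta=w^*-w$. By Claim 3, $\|\Delta\|^2\le8\theta$, so $|\langle\Delta,u\rangle|\le3\sqrt\theta$. Considering separately whether or not $r(u)$ was clipped, we see that
$$\min\{\langle w^*,u\rangle^2,\theta\}\le\big(\langle\Delta,u\rangle+r(u)\big)^2\le\langle w^*,u\rangle^2 .$$
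Thus (7) gives $U(S)\le2|\alpha^*|^2+1920L\theta\le2000L\theta$.

Next take $c=0$ and $\Delta=w_\alpha-w^*$. By (7) and part 2 of Claim 3,
$$n\,\mathbf E_{\nu_w}\langle\Delta,u\rangle^2\le8\zeta^2+160L\zeta^2\le161\,\theta/L .$$
Also $\min\{\langle w_\alpha,u\rangle^2,\theta\}\le2\min\{\langle w^*,u\rangle^2,\theta\}+2\langle\Delta,u\rangle^2$. By Claim 5, the left side of (6) is at most
$$4e\,U(S)+644e\,\theta/L+2n\theta e^{2-L}.$$
Since $ne^{2-L}\le1/L$, inequality (6) follows. ■ *Proposition 6*

## 4. The Algorithm *BlockFilt*

### 4.1 Implementation by Filtering

We need two subroutines. Both process examples one at a time, and each may fail with probability $4^{-L}$.

For a random variable $\xi\in[0,b]$, $Test(\xi,a)$ compares the average of $O(Lb/a)$ samples with $3a/4$. By the multiplicative Chernoff bounds, unless it fails, it answers *low* only if $\mathbf E\xi<a$ and *high* only if $\mathbf E\xi>a/2$.

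**Claim 7** *There is a procedure $Fit(S)$ which, for $|S|=n\le2^L$, returns a fit with probability at least $1-4^{-L}$. It uses $O(nQL^9)$ examples from $P$ and $O(n)$ registers. Besides evaluating $w$, $m$ and $S$, it makes $O(n)$ operations per example.*

**Proof of Claim 7** Write $-J=A+\frac12|\alpha|^2$. The function $A$ is convex and $\nabla A$ is $2n$-Lipschitz. One example $x$ gives the unbiased estimate $(-w_\alpha(x)u_s(x))_s$ of $\nabla A(\alpha)$, which has norm at most $\sqrt n$.

Consider first $A+\frac\lambda2|\alpha-a|^2$, whose minimizer is $o=a-\nabla A(o)/\lambda$. Set $\alpha^1=a$ and $\alpha^{i+1}=a-\frac1{\lambda i}\sum_{j\le i}q_j$, where $q_j$ is a fresh estimate of $\nabla A(\alpha^j)$. Then
$$\sigma_i:=\sum_{j\le i}\big(q_j-\nabla A(o)\big)=-\lambda i\,(\alpha^{i+1}-o).$$
Monotonicity of $\nabla A$ gives $\sigma_{i-1}\cdot(\nabla A(\alpha^i)-\nabla A(o))\le0$. Hence $\mathbf E|\sigma_i|^2\le\mathbf E|\sigma_{i-1}|^2+4n$, and after $N$ steps
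$$\lambda\,\mathbf E|\alpha^{N+1}-o|\le2\sqrt{n/N}. \tag{8}$$

Let $R_0=-J$ and $K=\lceil\log_22n\rceil$. For $k=0,\dots,K$, let $\beta_k$ be the result of $N$ such steps on $R_k$, and put $R_{k+1}=R_k+2^{k-1}|\alpha-\beta_k|^2$. Up to an additive constant, $R_k$ has the above form with $\lambda=2^k$. Let $o_k$ be its minimizer and $d_k=2^k|\beta_k-o_k|$.

Since $|\nabla R_{k+1}(o_k)|=d_k$, strong convexity gives $|o_{k+1}-o_k|\le d_k/2^{k+1}$. Therefore
$$|\nabla R_0(o_K)|\le\sum_{k<K}2^k|o_K-\beta_k|\le\sum_{k<K}\Big(d_k+\sum_{k\le i<K}2^{k-i-1}d_i\Big)\le2\sum_{k<K}d_k .$$
Moving from $o_K$ to $\beta_K$ changes $\nabla R_0$ by at most $(2n+1)d_K/2^K\le2d_K$. By (8), $\mathbf E|\nabla J(\beta_K)|\le4(K+1)\sqrt{n/N}$. This is at most $\zeta/6$ for some $N=O(nL^2/\zeta^2)$.

So $|\nabla J(\beta_K)|\le\zeta/3$ with probability at least $1/2$. Using $O(nL/\zeta^2)$ further examples, estimate all coordinates of this gradient to within $\zeta/(3\sqrt n)$. Accept $\beta_K$ if the estimate has norm at most $2\zeta/3$. Making up to $2L+1$ attempts gives the required confidence with $O(nL^4/\zeta^2)=O(nQL^9)$ examples. ■ *Claim 7*

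To decide whether a block had a large gain, we test the nonnegative random variable
$$B_\alpha=\tfrac12|\alpha|^2+W\left(\frac{mz_+}{1+mz_+}\right)^2,\qquad x\sim P .$$
Checking the cases $z\le0$ and $z>0$ separately shows that
$$J(\alpha)=\mathbf E_PB_\alpha+\alpha\cdot\nabla J(\alpha). \tag{9}$$
A fit has $|\alpha_s|\le2$ for all $s$, so $B_\alpha\le\frac12|\alpha|^2+wz_+\le4|S|$.

The algorithm is given in Figures 1 and 2. The variables $t$ and $L$ are global. An example from $P$ is obtained by accepting an answer of $EX$ with probability $M(x)$. For $P_w$ the acceptance probability is $M(x)w(x)$.

> $BlockFilt(EX,WL,\varepsilon,\delta)$
> 1. **set:** $F=0$, $\tau=\ln\varepsilon$, $t=0$, $L=L_0:=100+\lceil\log_2\frac1{\varepsilon\delta}\rceil$
> 2. **while** $Test(\mathbf 1[fF\le0],\varepsilon)$ under $D$ answers *high*:
> 3. &emsp;**define:** $M=\min\{1,e^{\tau-fF}\}$ and $P\propto MD$
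> 4. &emsp;**if** $Test(M,\varepsilon/4)$ under $D$ answers *low* **then** $\tau\leftarrow\tau+\ln2$
> 5. &emsp;**else** $F\leftarrow F+Stage(P)$
> 6. **output** $\operatorname{sign}(F)$

Figure 1: The main loop.

> $Stage(P)$
> 1. **set:** $V=0$, $m=1$, $n=4$, and $\theta,\zeta$ as in (1)
> 2. **if** $t+n>2^L$ **then** double $L$ and **return** $0$
> 3. **for** $s=1,\dots,n$:
> 4. &emsp;call $WL$ on $P_w$ to get $h_s$, and set $t\leftarrow t+1$
> 5. &emsp;estimate $\langle w,u_s\rangle$ to within $\sqrt\theta$, from $O(L/\theta)$ examples
> 6. &emsp;**if** the estimate has absolute value at least $5\sqrt\theta$ **then** call $h_s$ *strong* and leave the loop
> 7. **set:** $S=(h_s)$ if $h_s$ is strong, and $S=(h_1,\dots,h_n)$ otherwise
> 8. **set:** $\alpha=Fit(S)$, run $Test(B_\alpha,\theta)$, and then update $V,m$ by (2)
> 9. **if** a hypothesis was strong or the answer was *high* **then return** $V$
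> 10. double $n$ and **go to** line 2

Figure 2: One stage.

One execution of lines 3–9 of *Stage* is a *block*. A stage is *abandoned* if it returns in line 2, and *completed* if it returns in line 9. Each stage has fewer than $L$ blocks. The estimate in line 5 is also allowed failure probability $4^{-L}$. Its accuracy is only about $1/\sqrt Q$, however small the advantages are.

#### 4.1.1 *BlockFilt*'s Analysis

The *progress* of a stage that returns $V$ is $\Gamma=1-\mathbf E_Pe^{-fV}$. An abandoned stage has $\Gamma=0$.

**Claim 8** *As long as no test, estimate or call to Fit has failed:*

- *$\mathbf E_Pw\ge1/2$;*
- *every block that does not return in line 9 has $G(S)\le2\theta$;*
- *a completed stage has $\Gamma\ge\frac12\sum G(S)\ge\theta/8$, where the sum is over the lists $S$ fitted in the stage.*

**Proof of Claim 8** Put $\Pi=\mathbf E_PB_\alpha$. By (9), $|J(\alpha)-\Pi|\le\zeta\sqrt{2\Pi}$. So the answer *low* implies $G(S)\le\theta+\zeta\sqrt{2\theta}+\zeta^2/2\le2\theta$. The answer *high* implies $G(S)\ge\Pi/2\ge\theta/4$. A strong hypothesis has $|\langle w,u\rangle|\ge4\sqrt\theta$, so part 3 of Claim 3 gives, for the list consisting of it alone,
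$$G(S)\ge\langle w,u\rangle^2/6\ge2\theta. \tag{10}$$

By (5) and the Cauchy–Schwarz inequality, a block with $G(S)\le2\theta$ lowers $\mathbf E_Pw$ by at most $3\sqrt\theta$. By induction, at the start of every block $\mathbf E_Pw\ge1-3L\sqrt\theta\ge1/2$. This is the sense in which the first statement is meant and used.

Each block lowers $\mathbf E_PW$ by at least $J(\alpha)\ge G(S)-\zeta^2/2$. A completed stage thus has $\Gamma\ge\sum G(S)-\theta/(2L)$, and its last block has $G(S)\ge\theta/4$. ■ *Claim 8*

**Claim 9** *Under the same assumption, the total progress of all stages is at most $9+4\ln(1/\varepsilon)$, and $\tau$ is increased at most $12+6\ln(1/\varepsilon)$ times.*

**Proof of Claim 9** Let $\phi(a)=e^{-a}$ for $a\ge0$ and $\phi(a)=1-a$ for $a\le0$. The logarithm of $-\phi'(a)=\min\{1,e^{-a}\}$ is 1-Lipschitz. Integrating, we get for all real $a$ and $b$
$$\phi(a+b)\le\phi(a)+\min\{1,e^{-a}\}\,(e^{-b}-1). \tag{11}$$
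Consider $\Phi=\mathbf E_D\,\phi(fF-\tau)$, which starts at $\varepsilon$. By (11), increasing $\tau$ raises $\Phi$ by at most $\mathbf E_DM<\varepsilon/4$. A stage lowers $\Phi$ by at least $\Gamma\,\mathbf E_DM\ge\Gamma\varepsilon/8$, where we used $\Gamma\ge0$.

Whenever the loop is entered, $\Pr_D[fF\le0]>\varepsilon/2$, and hence $\Phi\ge\varepsilon\tau/2$. If $\tau$ has been increased $k$ times by then, we obtain
$$\tfrac12(\ln\varepsilon+k\ln2)\le1+\tfrac k4-\tfrac18\sum\Gamma .$$
So $\frac18\sum\Gamma+0.096k\le1+\frac12\ln\frac1\varepsilon$. The current pass through the loop adds at most 1 to $\sum\Gamma$ or to $k$. ■ *Claim 9*

**Theorem 10** *There is an absolute constant $C$ such that, for every weak learner as in Section 2, with probability at least $1-\delta$ the following hold throughout the execution of BlockFilt.*

- *Every distribution given to $WL$ is $(16/\varepsilon)$-smooth.*
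- *The number $T$ of iterations performed so far satisfies $\sum_{i\le T}\gamma_i^2\le C\ln(1/\varepsilon)$, that is,*
$$T\le C\ln(1/\varepsilon)/\bar\gamma^2 .$$
- *When the algorithm halts, its output has error at most $\varepsilon$.*

In particular, the algorithm halts before the squared advantages can add up to more than $C\ln(1/\varepsilon)$.

**Proof of Theorem 10** For the analysis, imagine that block $j$ begins by drawing its full list $S_j$ of $n_j$ hypotheses. The algorithm inspects them in order and ignores any that follow a strong one. This does not change the law of the execution. Given the past, the members of $S_j$ are independent, with $u_{j,s}\sim\nu_{w_j}$.

Call it a *failure* if a test, an estimate or *Fit* fails, or if some $S_j$ violates the conclusion of Proposition 6. For each value of $L$ there are at most $2^L$ iterations. Together with Claim 9, this shows that for this $L$ there are at most $8\cdot2^L$ opportunities for a first failure. Each has conditional probability at most $4^{-L}$. Summing over $L=L_0,2L_0,\dots$ bounds the probability of any failure by $\delta/5$.

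Without failures, $\mathbf E_DM>\varepsilon/8$ and $\mathbf E_Pw\ge1/2$ at every call to $WL$. Since $M,w\le1$, this proves smoothness. The statement about the error follows from line 2 of Figure 1. It remains to bound the advantages.

Put $b=2000/L_0^2$, and define
$$\xi_{j,s}=\min\{\langle w_j,u_{j,s}\rangle^2,\theta_j\},\qquad Y_j=Y(S_j),\qquad U_j=\min\{U(S_j),b\}.$$
Let $K_j$ be the mean of $\sum_{s\le n_j}\xi_{j,s}$ given the past. Whether or not failures occur, $\xi_{j,s}$, $Y_j$ and $U_j$ lie in $[0,b]$, and Claim 4 gives $\mathbf E[U_j\mid\text{past}]\le36\,\mathbf E[Y_j\mid\text{past}]$. Also $b\ln(5/\delta)\le20$.

Apply the first inequality of Fact 1 to the $\xi_{j,s}$ and to the $U_j$, and the second to the $Y_j$. With probability at least $1-3\delta/5$, every initial segment of blocks satisfies
$$\sum_{j,s}\xi_{j,s}\le2\sum_jK_j+O(1),\qquad\sum_jU_j\le144\sum_jY_j+O(1). \tag{12}$$
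Assume (12) and the absence of failures. Every stage ends, so it suffices to consider segments consisting of whole stages.

The first block of a stage has $K_j\le4\theta$. Any other block follows a block with $G(S_{j-1})\le2\theta$ and is twice as long. Since $2000L\theta\le b$, Proposition 6 gives $K_j\le11U_{j-1}+2000\theta/L$. A stage has fewer than $L$ blocks, so (12) yields
$$\sum_{j,s}\xi_{j,s}=O\Big(1+\sum_{\text{stages}}\theta+\sum_jY_j\Big). \tag{13}$$

Consider a completed stage. Each $Y_j$ is at most twice the gain of the list actually fitted in block $j$; when a hypothesis was strong, this follows from (10). By Claim 8, the stage contributes at most $8\Gamma+4\Gamma$ to the two sums in (13). An abandoned stage contributes at most $4L\theta\le4/L^2$, and there is at most one such stage for each $L$. By Claim 9, the right side of (13) is $O(\ln(1/\varepsilon))$.

Finally, a hypothesis trained on $P_w$ has advantage $\langle w,u\rangle/(2\mathbf E_Pw)$, whose square is at most $\langle w,u\rangle^2$. If the hypothesis is not strong, then $\langle w,u\rangle^2\le36\theta$, and hence $\langle w,u\rangle^2\le36\xi_{j,s}$. If it is strong, then it is the only strong hypothesis of a completed stage, and $\langle w,u\rangle^2\le12\Gamma$ by (10) and Claim 8. Thus
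$$\sum_i\gamma_i^2\le36\sum_{j,s}\xi_{j,s}+12\sum\Gamma=O(\ln(1/\varepsilon)).$$
The excluded events have total probability at most $4\delta/5$. ■ *Theorem 10*

**Theorem 11** *With probability at least $1-\delta$, the conclusions of Theorem 10 hold and, in addition, BlockFilt makes*
$$\tilde O\left(\frac{QT}\varepsilon\right)=\tilde O\left(\frac Q{\varepsilon\bar\gamma^2}\right)$$
*queries and runs in time*
$$\tilde O\left(\frac{T[WL]}{\bar\gamma^2}+\frac Q{\varepsilon\bar\gamma^4}\right).$$
*It gives $WL$ only $\tilde O(Q)$ different distributions. It keeps only weak hypotheses and $O(T)$ numbers, and its final hypothesis can be evaluated in time $O(T)$.*

**Proof of Theorem 11** We always have $n\le\max\{4,2t\}$, so $L$ is doubled only when $2^L<3t+4$. Hence $L=O(\ln(T/(\varepsilon\delta)))$.

Lines 4 and 5 of *Stage* use $O(QL^4)$ filtered examples per iteration. Line 8 uses $O(|S|QL^9)$, and $|S|$ is at most the number of iterations in the block. So $O(TQL^9)$ examples are accepted in all.

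Without failures, each query made by the filter is accepted with conditional probability at least $\varepsilon/16$. Apply the second inequality of Fact 1 to the acceptance indicators, with $\eta=\delta/5$. It bounds the number of these queries by $O(TQL^9/\varepsilon)$. The main loop makes $O(T+L)$ tests of $O(L/\varepsilon)$ queries each, which is within the same bound.

At a given point, $F$, $V$ and $m$ are computed in time $O(T)$ by replaying the updates (2). Multiplying by the number of queries and adding $T\cdot T[WL]$ gives the time bound.

By Claims 8 and 9 there are $O(QL^3\ln(1/\varepsilon))$ stages. Each has fewer than $L$ blocks, and each block uses one distribution. ■ *Theorem 11*

### 4.2 The Query Bound Is Nearly Optimal

Suppose that $WL$ has expected advantage at least $\gamma_0$ on all $(16/\varepsilon)$-smooth distributions. Then *BlockFilt* makes $\tilde O(Q/(\varepsilon\gamma_0^2))$ queries (Corollary 14 below). We show that no algorithm can do much better, even if it stores its examples.

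Like Blanc, Hayderi, Koch and Tan (2024), we use majority functions. The weak learner is a clipped version of the averaging rule of Servedio (2002). The construction includes the dependence on $\varepsilon$ and works down to $Q=1$, so it also gives natural weak learners with $Q\ll1/\gamma_0^2$.

**Theorem 12** *There is a constant $c>0$ such that for all $Q\ge1$ and $\varepsilon,\gamma_0\in(0,c)$ there are a concept class, a distribution $D$ and a weak learner reading $Q$ examples with the following properties.*

- *The expected advantage is at least $\gamma_0$ for every target in the class and every $(16/\varepsilon)$-smooth distribution.*
- *Learning the class from $EX$ to error $\varepsilon$, with probability $1/2$, requires $cQ/(\varepsilon\gamma_0^2\ln^2(1/\gamma_0))$ queries.*

**Proof of Theorem 12** Let $r=\sqrt{8\ln(1/\gamma_0)}$ and $\kappa=r(13+r)$. Let $N$ be the largest odd integer not exceeding $c_1Q/(\gamma_0\kappa)^2$, for a constant $c_1$ chosen below. If $c$ is small enough, then $N\ge Q$ and $N$ exceeds any given constant.

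Take $X=\{-1,1\}^N\cup\{0\}$. The distribution $D$ spreads mass $10\varepsilon$ uniformly on the cube and puts the rest on the zero vector. The targets are $f_\sigma(x)=\operatorname{sign}(\sigma\cdot x)$ for $\sigma\in\{-1,1\}^N$, with $f_\sigma(0)=1$.

The weak learner computes $v=\sum_{i\le Q}f(x_i)x_i$. It sets $h(0)=1$. On the cube, $h(x)$ is $v\cdot x/R$ clipped to $[-1,1]$, where $R=\kappa\sqrt{QN}$.

Let $P$ be $(16/\varepsilon)$-smooth. On the cube it is at most 160 times the uniform distribution. By Bessel's inequality, $a=\mathbf E_P[f(x)x]$ has $|a|^2\le160$, so $\mathbf E|v|^2\le161QN$. McDiarmid's inequality gives $|v|\le(13+r)\sqrt{QN}$ except with probability $\gamma_0^4$. For an independent $x\sim P$, Hoeffding's inequality gives $|v\cdot x|\le r|v|$ except with probability $320\gamma_0^4$.

Clipping therefore occurs with probability $O(\gamma_0^4)$. Moreover $\mathbf E(v\cdot x)^2\le160\,\mathbf E|v|^2=O(R^2)$. By the Cauchy–Schwarz inequality,
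$$\mathbf E[f(x)h(x)]\ge P(0)+Q|a|^2/R-O(\gamma_0^2). \tag{14}$$

If $P(0)\ge1/2$, this is at least $2\gamma_0$. Otherwise choose a constant $c_2>0$ such that, for large $N$, $|\sigma\cdot x|\le4c_2\sqrt N$ holds on at most a $1/640$ fraction of the cube. That part has $P$-mass at most $1/4$. Hence $\sigma\cdot a=\mathbf E_P|\sigma\cdot x|\ge c_2\sqrt N$, and so $|a|\ge c_2$. With $c_1=c_2^4/9$, the right side of (14) is at least $3\gamma_0-O(\gamma_0^2)\ge2\gamma_0$. This proves the first property.

For the second, a random choice gives $2^{c_3N}$ vectors $\sigma$ whose pairwise inner products are at most $N/2$ in absolute value, where $c_3=\Omega(1)$. By the two-dimensional Berry–Esseen theorem, any two of the corresponding targets disagree on at least a $1/3-o(1)>1/4$ fraction of the cube. So no hypothesis is $\varepsilon$-close to two of them under $D$.

Choose the target uniformly among them, and consider a learner making at most $c_3N/(200\varepsilon)$ queries. With probability at least $0.9$, at most $c_3N/2$ of its points fall in the cube. Given such points and the learner's coins, at most $2^{c_3N/2}$ outputs are possible. The learner succeeds with probability at most $0.1+2^{-c_3N/2}<1/2$. ■ *Theorem 12*

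## 5. Blocks versus Single Steps

Suppose that the blocks of a stage produce the linear combinations $g_1,g_2,\dots$. By (2), the stage returns
$$V=\sum_j\operatorname{sign}(g_j)\,\ln\frac{1+|g_1|+\dots+|g_j|}{1+|g_1|+\dots+|g_{j-1}|}.$$
To first order this is the linear vote $\sum_jg_j$, but large values are damped. We do not know whether Theorem 11 can be achieved with an exactly linear vote. Also, Claim 5 does not apply if $WL$ may ask for the values $D_i(x)$, as the weak learner for DNF used by Bshouty and Gavinsky does.

Both restrictions can be dropped by measuring each advantage. The following variant uses only standard ideas, and serves as the baseline in Subsection 1.3.

**Proposition 13** *There is an $(8/\varepsilon)$-smooth filtering booster which outputs a weighted majority vote and allows $WL$ any kind of access to $D_i$. With probability $1-\delta$, it satisfies the last two conclusions of Theorem 10 and makes $\tilde O\big(Q/(\varepsilon\bar\gamma^2)+1/(\varepsilon\bar\gamma^4)\big)$ queries, each processed in time $O(T)$.*

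**Proof of Proposition 13** Keep the main loop, and allow the $k$'th test or estimate failure probability $\delta/(4k^2)$. In the $i$'th stage, call $WL$ once on $P$. Compute an estimate $\hat r$ of $r=\mathbf E_Pu=2\gamma_i$ to within $\eta_i=1/(\sqrt i\,\ln(i+1))$, using $\tilde O(i)$ examples. Return $\hat rh/4$ if $|\hat r|\ge2\eta_i$, and return $0$ otherwise.

In the first case, the inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ gives $\Gamma\ge\hat r^2/16\ge r^2/36$. In the second case, $\Gamma=0$ and $r^2\le9\eta_i^2$. The proof of Claim 9 needs only $\Gamma\ge0$ from a stage, and $\sum\eta_i^2$ converges. Hence $\sum\gamma_i^2=O(\ln(1/\varepsilon))$. Counting as in Theorem 11 gives $\tilde O((QT+T^2)/\varepsilon)$ queries. ■ *Proposition 13*

## 6. Boosting Weak Learners That Often Fail

Theorems 10 and 11 assume nothing about the quality of individual calls. They therefore apply under a condition on the second moment alone.

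**Corollary 14** *Suppose that on every $(16/\varepsilon)$-smooth distribution the advantage $\gamma$ of $WL$ satisfies $\mathbf E\gamma^2\ge\gamma_0^2$. Then, with probability at least $1-2\delta$, BlockFilt outputs a hypothesis with error at most $\varepsilon$ after $O(\ln(1/(\varepsilon\delta))/\gamma_0^2)$ iterations and $\tilde O(Q/(\varepsilon\gamma_0^2))$ queries. It does not need to know $\gamma_0$.*

**Proof of Corollary 14** Apply the second inequality of Fact 1 to the variables $\gamma_i^2\in[0,1/4]$. Together with Theorem 10, it gives $T\gamma_0^2\le2C\ln(1/\varepsilon)+\frac12\ln(1/\delta)$ at all times. By Claim 9, the algorithm cannot run forever without further iterations, so it halts. Theorem 11 gives the query bound. ■ *Corollary 14*

For example, suppose that $WL$ has advantage at least $\gamma$ with probability $p$, and otherwise returns an arbitrary hypothesis. Its expected advantage may be zero, so the guarantees of boosters with fixed weights do not apply. The usual remedy is to test each hypothesis on about $1/\gamma^2$ fresh examples, which leads to
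$$\tilde O\left(\frac{Q+\gamma^{-2}}{\varepsilon p\gamma^2}\right)$$
queries. Corollary 14 gives $\tilde O(Q/(\varepsilon p\gamma^2))$. Thus the saving is present even when $\gamma$ is known and $p=1/2$, that is, for an ordinary weak learner of constant confidence.
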